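\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of the Optimal Bounds for Testing\\ Independence of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding, from samples, whether a distribution on $[n_1]\times\cdots\times[n_d]$ is a product distribution or is $\eps$-far in $\ell_1$ distance from all of them. Diakonikolas and Kane determined its sample complexity up to a universal constant. We give a short, self-contained proof of their result.

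The lower bound uses one hard instance for the whole range of parameters. Its analysis reduces to a sum with a closed form, and both terms of the bound come from the resulting inequality. It needs no division into regimes and no term-by-term estimates of Poisson probabilities. The upper bound computes one weighted quadratic statistic, whatever the dimension.
\end{abstract}

\section{Introduction}

\subsection{Background}

Deciding whether several random variables are independent is one of the oldest tasks in statistics. Batu \emph{et al.}~\cite{BFF01} showed that on a large discrete domain it can be done with a sublinear number of samples. After further progress in~\cite{LRR11,ADK15}, Diakonikolas and Kane~\cite{DK16} found the optimal number of samples in all parameters.

Their paper develops one method for designing testers and another for proving lower bounds, and independence testing is the principal application of the two together. Its main theorem (Theorem~3.1 there) is the lower bound in two dimensions. Our first aim is a simpler proof of that theorem. We also prove the matching upper bound, and both bounds in every dimension.

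\subsection{Notation}

Let $[n]=\{1,\ldots,n\}$. The marginals of a distribution $p$ on a product set are $p_1,p_2,\ldots$. An \emph{independence tester} answers ``YES'' with probability at least $2/3$ if $p$ is a product distribution. It answers ``NO'' with probability at least $2/3$ if $p$ is \emph{$\eps$-far from product}, meaning that $\|p-q\|_1\ge\eps$ for every product distribution $q$.

Besides the usual norms $\|\cdot\|_1$ and $\|\cdot\|_2$, we use, for a weight function $w$,
\[
\langle f,g\rangle_w=\sum_x \frac{f(x)g(x)}{w(x)},\qquad \|f\|_w^2=\langle f,f\rangle_w .
\]
In the latter sum, $0/0=0$ and $c/0=\infty$ for $c>0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|f\|_1^2\le \|w\|_1\,\|f\|_w^2 .
\end{equation}
For distributions $P,Q$, put $\chi^2(Q,P)=\|Q-P\|_P^2=\|Q\|_P^2-1$. The last form shows that $1+\chi^2$ is multiplicative over independent coordinates.

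\subsection{Our Contributions}

We give a new proof of the following result of~\cite{DK16}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $n_1\ge\cdots\ge n_d\ge2$, $N=n_1\cdots n_d$, and $0<\eps\le1/6$. The sample complexity of testing independence on $[n_1]\times\cdots\times[n_d]$ is
\[
\Theta\Big(\max\big(\sqrt N/\eps^2,\ (n_1N)^{1/3}/\eps^{4/3}\big)\Big).
\]
The implied constants are universal. The upper bound holds for all $0<\eps\le1$.
\end{theorem}

Up to constants, this quantity is the positive root $k$ of $k^3\eps^4=N(k+n_1)$. Both halves of the proof lead to this single relation, so the two terms of the maximum never need separate arguments. We use no result from the testing literature.

\subsection{Prior Techniques and Overview of our Approach}

We begin with the lower bound. The proof in~\cite{DK16} has a separate hard instance for each term of the maximum. Each instance needs a concentration argument to show that it is far from product, and a bound on a mutual information. The first information bound expands Poisson likelihood ratios, with cases according to the sampling rate and the observed count. The second builds on the first, with further cases according to the number of samples in a row. The later treatments known to us follow this plan. The high-confidence bound of~\cite{DGKPP21} uses the same instances with KL divergence, and~\cite{SST25,AAS26} adapt the argument to Hellinger distance and to testing with predictions.

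We keep the idea of~\cite{DK16}, which goes back to~\cite{BFR00,Val11}, of hiding perturbed light rows among unperturbed heavy rows. The simplification comes from three choices.
\begin{enumerate}
\item If a light row expects $\lambda$ samples, then a heavy row expects $\lambda+1$ and occurs with probability proportional to $\lambda/(\lambda+1)$. For small $\lambda$ this is essentially the second instance of~\cite{DK16}. For large $\lambda$ it behaves like the first.
\item In the denominator of the $\chi^2$-divergence we keep only the heavy component. The first choice makes this affordable for \emph{every} $\lambda$. We then sum over all count vectors at once, exactly.
\item We treat rows in pairs and perturb them by $2\times2$ checkerboards, a two-dimensional form of Paninski's pairing~\cite{Pan08}. This preserves both marginals, so one use of Markov's inequality shows that the instance is far from product.
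\end{enumerate}
The individual tools are known. Averaging over two copies of the random signs is Ingster's second moment method (see~\cite{Can22}), and the Poisson identity~(\ref{eq:poisson}) is standard. Bounding a denominator by its heavy component appears in the Hellinger closeness lower bound of~\cite{DK16}, and related sums appear in~\cite{KPS26}; there the sums are estimated term by term or in pieces. Our contribution is an instance for which these tools give the whole independence bound in one computation.

For the upper bound, \cite{DK16} split heavy bins, compare $\ell_2$ norms, and call the tester of~\cite{CDVV14}. Splitting bins is known to amount to weighting a quadratic statistic~\cite{NBW21}, and we work with weights directly, in a split-sample statistic of the kind used in~\cite{LCS22}. The closest work is that of Svetlichnyy~\cite{Sve26}, who tests bivariate independence in Hellinger distance with weights from add-one estimates of the marginals. An additive floor on the weights also appears in that paper. We therefore claim no new idea for the basic tester.

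The gain on this side is in general dimension. To avoid a factor $2^{O(d)}$, the proof in~\cite{DK16} groups the coordinates and recurses, while~\cite{AAS26} groups them and then learns the groups. We instead compare $p$ with the product of its \emph{true} first marginal and its \emph{learned} other marginals. This is a variant of the tester of~\cite{ADK15}, which learns all the marginals, and it needs only one test.

\subsection{Organization}

Section~\ref{sec:upper} proves the upper bound of Theorem~\ref{thm:main}, and Section~\ref{sec:lb} proves the lower bound. Either can be read without the other.

\section{A Weighted Tester and its Application to Independence}\label{sec:upper}

\subsection{Testing with a Reference Distribution}

The basic tester compares two unknown distributions with the help of an explicit distribution $r$ that roughly locates the mass of one of them.

\begin{lemma}\label{lem:test}
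Let $r$ be an explicit distribution on a set of size $N$, and let $A\ge1$, $0<\eps\le1$, and $k\ge6000\sqrt{NA}/\eps^2$. Let $p,q$ be unknown distributions with $\|q\|_r^2\le A$. With $2k$ samples from each, one can distinguish $\|p-q\|_r^2\le\eps^2/8$ from $\|p-q\|_1\ge\eps$ with error probability at most $1/10$.
\end{lemma}

\begin{proof}
Put $w=r+1/N$, $\Delta=p-q$, and $D=\|\Delta\|_w^2$. In the first case $D\le\eps^2/8$. In the second, $D\ge\eps^2/2$ by~(\ref{eq:cs}). Let $\Delta+\xi$ be the difference of the empirical distributions of $k$ samples from $p$ and $k$ samples from $q$, and let $\Delta+\xi'$ be an independent copy. We report the first case if and only if
\[
Z=\langle\Delta+\xi,\Delta+\xi'\rangle_w\le\eps^2/4 .
\]
An error forces $|Z-D|\ge T/8$, where $T=\max(D,\eps^2)$.

Let $s=p+q$ and $U=\|s/w\|_2$. Bounding the variance of each sample by its second moment gives $\E\,\xi(x)^2\le s(x)/k$ and, for every fixed $f$,
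\[
\E\langle f,\xi\rangle_w^2\le\frac1k\sum_x\frac{f(x)^2s(x)}{w(x)^2}.
\]
The three terms of $Z-D=\langle\Delta,\xi\rangle_w+\langle\Delta,\xi'\rangle_w+\langle\xi',\xi\rangle_w$ are centered and uncorrelated. Apply the last display with $f=\Delta$, using $s/w\le U$, and with $f=\xi'$, conditionally on $\xi'$. This gives
\[
\mathrm{Var}[Z]\le 2UD/k+U^2/k^2\le(2\gamma+\gamma^2)T^2,\qquad\text{where }\gamma=U/(kT).
\]
Since $w\ge1/N$ and $s=2q+\Delta$, we have $U\le\sqrt N\|s\|_w\le\sqrt N(2\sqrt A+\sqrt D)$. Hence $\gamma\le3\sqrt{NA}/(k\eps^2)\le1/2000$. By Chebyshev's inequality, the error probability is at most $64\cdot3\gamma<1/10$.
\end{proof}

Given $k$ samples from a distribution on $[n]$, of which $X_i$ equal $i$, the \emph{add-one estimate} is $r(i)=(X_i+1)/(k+n)$. The following bound is well known (see~\cite{ADK15}).

\begin{lemma}\label{lem:addone}
The add-one estimate $r$ of a distribution $p$ on $[n]$ satisfies $\E\|p\|_r^2\le1+n/k$.
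\end{lemma}

\begin{proof}
If $p(i)>0$, then $\E\frac1{X_i+1}=\int_0^1(1-p(i)t)^k\,dt\le\frac1{kp(i)}$. Multiply by $(k+n)p(i)^2$ and sum over $i$.
\end{proof}

\subsection{Independence Testing in Any Dimension}

\begin{proposition}
For $n_1\ge\cdots\ge n_d\ge2$ and $0<\eps\le1$, there is an independence tester on $[n_1]\times\cdots\times[n_d]$ that uses $O(\max(\sqrt N/\eps^2,(n_1N)^{1/3}/\eps^{4/3}))$ samples.
\end{proposition}

\begin{proof}
Let $C=30000$ and consider the following procedure.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm} Weighted-Independence-Test

\smallskip
\textbf{Input:} Samples from $p$, and the parameter $\eps$.

\textbf{Output:} ``YES'' (product) or ``NO'' (far from product).
\begin{enumerate}
\item Set $k=\lceil C\max(\sqrt N/\eps^2,(n_1N)^{1/3}/\eps^{4/3})\rceil$ and $A=10(1+n_1/k)$.
\item From one batch of $k$ samples, form the add-one estimates $r_1,\ldots,r_d$ of the marginals.
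\item Set $r=r_1\times r_2\times\cdots\times r_d$ and $q=p_1\times r_2\times\cdots\times r_d$. Apply Lemma~\ref{lem:test} with fresh samples, and answer ``YES'' exactly when it reports the first case.
\end{enumerate}}}
\medskip

A sample from $q$ costs one sample from $p$, so the algorithm uses $5k$ samples. The value of $k$ is large enough for Lemma~\ref{lem:test}, because $NA/(k^2\eps^4)\le20/C^2\le6000^{-2}$.

Put $A_j=\|p_j\|_{r_j}^2$. Then $\|q\|_r^2=A_1$, which exceeds $A$ with probability at most $1/10$ by Lemma~\ref{lem:addone} and Markov's inequality. If $p$ is $\eps$-far from product, then $\|p-q\|_1\ge\eps$, so we answer ``NO'' with probability at least $8/10$.

Now let $p$ be a product distribution, and put $M=n_2+\cdots+n_d$. A sum of integers that are all at least $2$ is at most their product. Therefore $n_1M\le N$ and
\[
M\le2(n_2+n_4+\cdots)\le2n_2n_4\cdots\le2\sqrt N\le k .
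\]
The $A_j$ are now independent, and $\|p-q\|_r^2=A_1(A_2\cdots A_d-1)$. By Lemma~\ref{lem:addone},
\[
\E\|p-q\|_r^2\le\Big(1+\frac{n_1}k\Big)\big(e^{M/k}-1\big)\le\frac{2M}k+\frac{2n_1M}{k^2}\le\frac{6\eps^2}C .
\]
Thus $\|p-q\|_r^2>\eps^2/8$ has probability at most $48/C<1/10$, and we answer ``YES'' with probability at least $7/10$.
\end{proof}

\begin{remark}
The same lemmas give the identity and closeness bounds of~\cite{DK16} on $[n]$. If $q$ is known, take $r=q$ and $A=1$ to get $O(\sqrt n/\eps^2)$ samples. If $q$ is unknown, take its add-one estimate from $t$ samples and $A=10(1+n/t)$. Then $O(\sqrt n/\eps^2+n/(\sqrt t\,\eps^2))$ further samples from each distribution suffice. This is the tradeoff for unequal sample sizes, and $t=\lceil n^{2/3}/\eps^{4/3}\rceil$ gives the usual closeness bound. We do not treat the other applications in that paper.
\end{remark}

\section{Sample Complexity Lower Bounds}\label{sec:lb}

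\subsection{Lower Bound in Two Dimensions}

\begin{theorem}\label{thm:lb}
Let $n,m\ge2$ and $0<\eps\le1/6$. If an independence tester on $[n]\times[m]$ uses at most $k$ samples, then $k^3\eps^4=\Omega(nm(k+n))$. In particular,
\[
k=\Omega\Big(\max\big(\sqrt{nm}/\eps^2,\ n^{2/3}m^{1/3}/\eps^{4/3}\big)\Big).
\]
\end{theorem}

Fix such a tester; necessarily $k\ge1$. We build two ensembles of measures that the tester can tell apart, and then bound the divergence between them.

\subsubsection{The Hard Instance}

Set
\[
a=\lfloor n/2\rfloor,\quad b=\lfloor m/2\rfloor,\quad \delta=6\eps,\quad K=20k,\quad
\lambda=\frac Ka,\quad \mu=\lambda+1,\quad \alpha=\frac{\lambda}{20\mu}.
\]
Group the rows into $a$ pairs, called \emph{strips}, and the columns into $b$ pairs. A leftover row or column gets mass zero. Label the bins of a strip by $(\sigma,j,\tau)\in\{\pm1\}\times[b]\times\{\pm1\}$, where $\sigma$ is the row and $(j,\tau)$ is the column. For $z\in\{0,\pm1\}^b$, define a distribution on the strip by
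\[
u_z(\sigma,j,\tau)=\frac{1+\delta z_j\sigma\tau}{4b}.
\]
Every $u_z$ has the same row and column sums as the uniform distribution $u_0$.

The ensembles $\cD$ and $\cD'$ generate a measure $\nu$ on $[n]\times[m]$ by treating the strips independently.
\begin{itemize}
\item With probability $\alpha$ the strip is \emph{heavy}. It carries $\mu u_0$ in both ensembles.
\item Otherwise it is \emph{light}. In $\cD$ it carries $\lambda u_0$. In $\cD'$ it carries $\lambda u_z$ for a fresh uniform $z\in\{\pm1\}^b$.
\end{itemize}
We always have $\|\nu\|_1\ge a\lambda=K$. Let $p=\nu/\|\nu\|_1$.

\begin{lemma}\label{lem:far}
Under $\cD$, $p$ is a product distribution. Under $\cD'$, with probability at least $9/10$, it has distance more than $\eps$ from every product distribution.
\end{lemma}

\begin{proof}
Under $\cD$, every row is constant on the $2b$ columns in use, which gives the first claim. Under $\cD'$, resetting every $z$ to $0$ produces a product distribution with the same marginals as $p$, namely $p_1\times p_2$. Hence
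\[
\|p-p_1\times p_2\|_1=\delta\,(1-H/\|\nu\|_1),
\]
where $H$ is the $\nu$-mass of the heavy strips. As $\E H=a\alpha\mu=K/20$, with probability at least $9/10$ we have $H<K/2$. In that event, every product distribution $q$ satisfies, as in~\cite{BFF01},
\[
3\eps<\|p-p_1\times p_2\|_1\le\|p-q\|_1+\|q_1-p_1\|_1+\|q_2-p_2\|_1\le3\|p-q\|_1 .\qedhere
\]
\end{proof}

\subsubsection{The Divergence Bound}

Given $\nu$, we observe an independent $\Poi(\nu(x))$ count in each bin $x$. Let $P$ and $Q$ be the laws of the counts in one strip under $\cD$ and $\cD'$ respectively. The whole table of counts then has law $P^{\otimes a}$ or $Q^{\otimes a}$.

\begin{lemma}\label{lem:chi}
With $\theta=\lambda^2\delta^2/(b\mu)$, we have $\chi^2(Q,P)\le(e/\alpha)\big((\cosh\theta)^b-1\big)$.
\end{lemma}

\begin{proof}
Write $\Pi_f$ for the law of independent Poisson counts with mean vector $f$. For $f,g\ge0$ and $h>0$,
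\begin{equation}\label{eq:poisson}
\langle\Pi_f,\Pi_g\rangle_{\Pi_h}
=\prod_x e^{h(x)-f(x)-g(x)}\sum_{t\ge0}\frac1{t!}\Big(\frac{f(x)g(x)}{h(x)}\Big)^t
=\exp\langle f-h,g-h\rangle_h .
\end{equation}
Let $L_z=\Pi_{\lambda u_z}$ and $R=\Pi_{\mu u_0}$. Since $\lambda u_z-\mu u_0=(\lambda\delta z_j\sigma\tau-1)/(4b)$, and $\sigma\tau$ sums to zero, (\ref{eq:poisson}) gives
\[
\langle L_z,L_{z'}\rangle_R=\exp(1/\mu+\theta\,z\cdot z')\qquad\text{for all }z,z'\in\{0,\pm1\}^b.
\]
Now let $z,z'$ be independent and uniform in $\{\pm1\}^b$. By construction, $P\ge\alpha R$ pointwise and $Q-P=(1-\alpha)(\E L_z-L_0)$. Expanding the square, we get
\[
\chi^2(Q,P)\le\frac1\alpha\,\|\E L_z-L_0\|_R^2
=\frac{e^{1/\mu}}\alpha\big(\E e^{\theta z\cdot z'}-2+1\big)
=\frac{e^{1/\mu}}\alpha\big((\cosh\theta)^b-1\big).
\]
The lemma follows because $\mu\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
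Given the table of counts, list the observed points in uniformly random order and run the tester on the first $k$. If there are fewer than $k$, answer ``YES''. Conditioned on $\nu$ and on its length, the list consists of independent samples from $p$. Its length is Poisson with mean at least $20k$, so by Chebyshev's inequality it is less than $k$ with probability at most $20k/(19k)^2<1/15$.

By Lemma~\ref{lem:far}, the answer is ``YES'' with probability at least $2/3$ under $\cD$, and at most $1/3+1/10+1/15=1/2$ under $\cD'$. Therefore
\begin{equation}\label{eq:gap}
\|Q^{\otimes a}-P^{\otimes a}\|_1\ge1/3 .
\end{equation}
On the other hand, put
\[
\eta=\frac{ab\theta^2}\alpha=\frac{20K^3\delta^4}{ab(K+a)},
\]
and suppose that $\eta\le1/30$. Then $b\theta^2\le1$, so $(\cosh\theta)^b-1\le e^{b\theta^2/2}-1\le b\theta^2$. Lemma~\ref{lem:chi} gives $\chi^2(Q,P)\le e\eta/a$, and by~(\ref{eq:cs}),
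\[
\|Q^{\otimes a}-P^{\otimes a}\|_1^2\le\big(1+\chi^2(Q,P)\big)^a-1\le e^{e/30}-1<1/9 .
\]
This contradicts~(\ref{eq:gap}), so $\eta>1/30$. Since $K=20k$, $\delta=6\eps$, $a\ge n/3$ and $b\ge m/3$, we conclude that $k^3\eps^4=\Omega(nm(k+n))$. Replacing $k+n$ by $k$ gives the first term of the maximum, and replacing it by $n$ gives the second.
\end{proof}

\subsection{Lower Bound in Any Dimension}

Use the same instance, with rows indexed by $[n_1]$ and columns indexed by the box
\[
[2\lfloor n_2/2\rfloor]\times[n_3]\times\cdots\times[n_d].
\]
The number $m$ of columns is even, so none is left over, and $n_1m\ge2N/3$. Under $\cD$, the column is uniform on this box and independent of the row, so all $d$ coordinates are independent. Under $\cD'$, the last display in the proof of Lemma~\ref{lem:far} holds for every $q$ whose first coordinate is independent of the others, whatever its support. In particular, it holds for every $d$-fold product distribution.

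The proof of Theorem~\ref{thm:lb} therefore applies unchanged to a $d$-dimensional tester, and gives $k^3\eps^4=\Omega(N(k+n_1))$. This finishes the proof of Theorem~\ref{thm:main}.

\end{document}
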